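# Generalization of Geometric Graph Filters with More Taps than Input Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Cerviño and Ribeiro bound the generalization gap of a graph neural network (GNN) trained on one graph sampled from a manifold. Their input has finitely many frequencies and their filters have finitely many taps. We ask what happens when the taps outnumber the frequencies, and answer the question for least-squares diffusion filters. On the manifold the surplus taps are redundant. On a graph with $N$ nodes and radius $\epsilon$, one surplus tap changes both what is learned and how it generalizes. For a dense class of manifolds and densities, the trained filter learns from the discretization bias and outperforms every manifold filter, even on unseen graphs. Its gap grows from order $N^{-1/2}$ to exact order $\epsilon^{-2}N^{-1/2}$. On the round sphere the filter learns from the sampling noise, and the gap converges to a positive random variable. Two coefficients are then enough to overfit an arbitrarily large graph with noiseless labels. We identify the limit law in both cases.

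## I. Introduction

A GNN on a geometric graph is usually analyzed through its limit, a manifold neural network (MNN). For fixed coefficients, the two outputs are close on large graphs. Wang, Cerviño and Ribeiro [1] use this to compare the optimal risk on one graph with the optimal expected risk on a new graph of the same size. For bandlimited inputs and low-pass filters on a $d$-dimensional manifold, they state a gap of order $(\log N/N)^{1/(d+4)}$.

Bandlimitedness has a side effect that this bound does not record. If the input has $J$ distinct frequencies, some nonzero filter with $J+1$ taps annihilates it on the manifold. On the graph that filter leaves a small residue, which training is free to amplify. We determine the residue and its consequences.

**Generalization with Surplus Taps.** Let $L$ be the graph Laplacian, let $f$ and $g$ be the input and target, and let $\|\cdot\|_N$ be the root mean square over the nodes. For a $K$-tap response $h(\lambda)=\sum_{k=1}^K h_ke^{-k\lambda}$, set
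$$R_E(h)=\|h(L)f-g\|_N,\qquad R_S(h)=\mathbb E\,R_E(h).$$
Let $P_E^*$ and $P_S^*$ be their infima over $(h_k)\in\mathbb R^K$. The gap of [1] is
$$GA=P_S^*-P_E^*.$$

**Theorem (Informal).** *Let the input be nonconstant with $J$ distinct frequencies, and let the target be generic.*

1. *If $K\le J$, then $GA=O_P(N^{-1/2})$.*
2. *If $K>J$, then for a dense class of manifolds and densities, $\epsilon^2\sqrt N\,GA$ has a nondegenerate Gaussian limit. Both optimal risks converge to a value strictly below the optimal risk on the manifold.*
3. *If $K>J$ and the manifold is a uniformly sampled sphere, then $GA$ converges in law to an almost surely positive random variable.*

**Related Works and Significance.** The bounds in [1], [2] pass through uniform closeness of the GNN to the MNN. Keriven and Viegas [3] give a general theory of learning from one graph, and control the estimation error through bounded differences and covering numbers. Tengler, Brune and Iglesias [4] show, in a norm-controlled parametrization, that trained shallow graph networks converge to trained manifold networks. These results need uniform control of the hypothesis class. Ordinary least squares has no such control, and we show that both conclusions, generalization and convergence of the trained model, can then fail. In their place we obtain exact orders and limit laws.

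The closest fluctuation result is the central limit theorem of Li, García Trillos, Li and Suchan [5] for simple eigenvalues of graph Laplacians; see also the spectral expansions in [6]. We borrow from [5] the combination of leave-one-out estimates with the Efron–Stein inequality. We need no eigengap, and we apply the method to a least-squares problem that becomes singular in the limit. On a fixed graph, the expressive power of high-order linear filters is known [7]. Our concern is whether the same coefficients work on another graph. Random limits caused by nearly singular designs have a classical analogue in regression with weak instruments [8].

**Organization.** Section II fixes the model. Section III states the convergence and generalization results. Section IV works out an example that extends to nonlinear networks, and Section V concludes. The proofs are in the Appendix.

## II. Preliminaries

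### A. Graph Convolutions

Let $\mathcal M\subset\mathbb R^{\mathsf D}$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge1$. Let $\mu$ be a probability measure on $\mathcal M$ with smooth positive density $\rho$. Draw $x_1,\dots,x_N$ independently from $\mu$, and write $i\sim j$ if $i\ne j$ and $\|x_i-x_j\|\le\epsilon$. Define
$$(Lu)_i=w\sum_{j\sim i}(u_i-u_j),\qquad w=\frac{d+2}{\alpha_dN\epsilon^{d+2}},$$
where $\alpha_d$ is the volume of the unit ball. The constant is chosen so that $L$ approximates the operator $\mathcal L$ below. We identify functions with their samples and put $\langle u,v\rangle_N=N^{-1}\sum_i u_iv_i$.

**Assumption 1.** For some $\gamma>0$, $(\log N/N)^{1/(d+4)}\le\epsilon\le N^{-\gamma}$.

This range includes the radius used in [1]. As in the proofs of [1], the same response $h$ is applied on the graph and on the manifold. We omit the tap $k=0$, so every filter satisfies their low-pass condition $|h(\lambda)|=O(\lambda^{-d})$. The model is their single-layer, single-feature GNN with identity activation and $L_2$ loss.

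### B. Manifold Convolutions

Let $\mathcal Lu=-(2\rho)^{-1}\operatorname{div}(\rho^2\nabla u)$, with orthonormal eigenpairs $(\nu_l,\phi_l)$. Unmarked norms, inner products and distances are those of $L^2(\mu)$. A function is *bandlimited* if it is a finite sum of eigenfunctions.

**Assumption 2.** The target $g$ is smooth. The input $f=\sum_{j=1}^Jf_j$ is nonconstant, where $f_j\ne0$, $\mathcal Lf_j=\lambda_jf_j$, and the $\lambda_j$ are distinct.

Every manifold filter maps $f$ into $V=\operatorname{span}\{f_1,\dots,f_J\}$. By the Vandermonde determinant, $J$ taps reach all of $V$. The optimal manifold risk is therefore $\operatorname{dist}(g,V)$ for every $K\ge J$.

We also need the next term in the discretization error. For smooth $u$,
$$\mathcal L_\epsilon u(x):=Nw\int_{\|y-x\|\le\epsilon}(u(x)-u(y))\,d\mu(y)=\mathcal Lu(x)+\epsilon^2\mathcal Bu(x)+O(\epsilon^4).\tag{1}$$
Indeed, the Morse lemma gives smooth coordinates $y=Y_x(z)$ with $\|Y_x(z)-x\|=|z|$. Taylor expansion in $z$ gives (1), since odd terms integrate to zero. The operator $\mathcal B$ is a fourth-order differential operator with $\mathcal B1=0$. Its coefficients depend analytically on finitely many derivatives of the embedding and of $\rho$. On an affine piece of $\mathcal M$ where $\rho$ is constant,
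$$\mathcal B=-\frac{\rho\,\Delta^2}{8(d+4)}=-\frac{\mathcal L^2}{2(d+4)\rho}.\tag{2}$$

## III. Convergence and Generalization Analysis with Surplus Taps

### A. Convergence of the Residue

Write $h[\nu,\lambda]=(h(\nu)-h(\lambda))/(\nu-\lambda)$, extended continuously to $\nu=\lambda$. The filter
$$\chi(\lambda)=e^{-\lambda}\prod_{j=1}^J(e^{-\lambda}-e^{-\lambda_j})$$
has $J+1$ taps and satisfies $\chi(\mathcal L)f=0$. Its residue on the graph is described by the smooth function
$$\beta=\sum_j\chi[\mathcal L,\lambda_j]\,\mathcal Bf_j.$$

**Proposition 1.** $\mathbb E\|\epsilon^{-2}\chi(L)f-\beta\|_N^2\to0$.

**Definition 1.** The input $f$ *leaks* if $\beta$ is not bandlimited.

**Proposition 2.** *Every pair $(\mathcal M,\mu)$ is the initial point of a smooth path $(\mathcal M_t,\mu_t)$, $0\le t\le1$, such that for all but countably many $t$, every nonconstant bandlimited input leaks.*

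Pairs with this property are thus dense in the $C^\infty$ topology. For a function $u$, put
$$W(u)=V+\operatorname{span}\{e^{-k\mathcal L}u:0\le k<K-J\}.$$
If $u$ is not bandlimited, then $\dim W(u)=K$, because a nonzero polynomial has finitely many roots.

The random part of the residue is described by
$$\Psi_h(r)=\sum_jD_j\,h[\mathcal L,\lambda_j]\,r,\qquad D_jv=\rho\nabla f_j\cdot\nabla v-\lambda_jf_jv.\tag{3}$$
Let $\mathbb G$ be the centered Gaussian process on $L^2(\mu)$ with $\mathbb E\,\mathbb G(u)\mathbb G(v)=\operatorname{Cov}_\mu(u,v)$. Define
$$\zeta=\sum_l\mathbb G\big(\Psi_\chi(\phi_l)\big)\phi_l.\tag{4}$$
The series converges because $\chi[\nu_l,\lambda_j]$ decays exponentially in $\nu_l$.

### B. Generalization

We first record the baseline.

**Proposition 3.** *If $K\le J$ and $g\notin\operatorname{span}\{e^{-k\mathcal L}f:1\le k\le K\}$, then $GA=O_P(N^{-1/2})$.*

**Theorem 1 (Learning from the bias).** *Suppose $K>J$ and $f$ leaks. Then $P_E^*$, $P_S^*$ and the statistical risk of the trained filter all converge in probability to $\operatorname{dist}(g,W(\beta))$.*

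*Write $g=v+p(e^{-\mathcal L})\beta+r$, with $v\in V$, $\deg p<K-J$ and $r\perp W(\beta)$. Set $h_g(\lambda)=p(e^{-\lambda})\chi(\lambda)$. If $r\ne0$, then*
$$\epsilon^2\sqrt N\,GA\ \Rightarrow\ \mathcal N\left(0,\frac{\operatorname{Var}_\mu\Psi_{h_g}(r)}{\|r\|^2}\right).$$
*For an open dense set of $g\in C^\infty(\mathcal M)$, this variance is positive and $\operatorname{dist}(g,W(\beta))<\operatorname{dist}(g,V)$.*

For an extreme case, let $g$ be the component of $\beta$ orthogonal to $V$. No manifold filter predicts $g$ better than the zero filter does. Yet a filter with $J+1$ taps, trained on one graph, has vanishing risk on unseen graphs of the same size.

**Theorem 2 (Learning from the noise).** *Let $\mathcal M$ be the unit sphere in $\mathbb R^{d+1}$ with uniform $\mu$, and let $K>J$. Then $P_S^*\to\operatorname{dist}(g,V)$ and*
$$GA\ \Rightarrow\ Z_K:=\operatorname{dist}(g,V)-\operatorname{dist}(g,W(\zeta)).$$
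*For every $g$ outside a closed subspace of $C^\infty(\mathcal M)$ of infinite codimension, $Z_K>0$ almost surely.*

**Remark 1.** The trained coefficients have order $\epsilon^{-2}$ in Theorem 1 and $\sqrt N$ in Theorem 2. Theorem 1 of [1] states no bound on the coefficients, but its proof uses the low-pass constant uniformly over the class. Our results show that some such restriction is necessary, even with two parameters.

**Remark 2.** The experiments in [1] estimate the statistical risk using held-out nodes of the training graph. This does not detect the gap in Theorem 2. By (12) below and the law of large numbers, the rescaled filter outputs and the target have asymptotically the same Gram matrix on both halves of the nodes. A filter fitted on one half therefore has asymptotically the same loss on the other.

### C. Generalization Gap as a Function of the Number of Nodes

At the radius of [1], the gap has order $N^{-a}$ up to logarithms, with the following exponents.

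| Setting | Exponent $a$ |
|---|---|
| Bound stated in [1] | at least $1/(d+4)$ |
| $K\le J$ | at least $1/2$ |
| $K>J$, leaking input, generic target | exactly $d/(2d+8)$ |
| $K>J$, sphere, generic target | exactly $0$ |

The third exponent increases with the dimension. For curves it is $1/10$, against $1/5$ in [1]. An eigengap does not prevent this, since simplicity of finitely many eigenvalues survives the small perturbations of Proposition 2.

## IV. An Explicit Example

On the sphere, take the coordinate functions $f=x^{(1)}$ and $g=x^{(d+1)}$, so that $J=1$.

**Corollary 1.** *For every $K\ge2$, $Z_K>0$ almost surely. As $K\to\infty$,*
$$Z_K\ \Rightarrow\ \|g\|\Big(1-\sqrt{1-\omega_1^2}\Big),$$
*where $\omega$ is a uniform unit vector in $\mathbb R^d$. Any class of GNNs containing the $K$-tap filters has a gap at least as large as theirs.*

One such class is a ReLU layer with two features and a linear readout. On the circle the displayed limit is $\|g\|$. Finitely many taps then make the training loss arbitrarily small with high probability, although no GNN improves on the zero predictor in statistical risk.

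## V. Conclusion

Taps that are redundant on the manifold let a graph filter amplify the error of its own discretization. Amplified bias is shared by all graphs of the same size, so it improves prediction, at the price of a factor $\epsilon^{-2}$ in the gap. Amplified noise belongs to one graph and prevents generalization. Our limit laws concern linear filters. Limit laws for nonlinear networks, and for nonleaking inputs on manifolds other than the sphere, remain open.

## Appendix

Constants do not depend on $N$, which is taken large. They may depend on the fixed smooth functions, times and filters involved. We write $\operatorname{poly}(l)$ for a bound $C(1+\nu_l)^C$. By Weyl's law and elliptic regularity, $\|\phi_l\|_{C^k}\le\operatorname{poly}(l)$ and $\sum_le^{-\tau\nu_l}\operatorname{poly}(l)<\infty$ for $\tau>0$. Put
$$\mathcal E(v)=\langle v,Lv\rangle_N,\qquad q_j(\lambda)=\prod_{i\ne j}(\lambda-\lambda_i).$$

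### A. Auxiliary Estimates

Lemmas 1 and 2 adapt standard consistency [9] and interpolation [10] arguments. Fix a smooth $\eta\ge0$ on $[0,\infty)$, equal to one near zero and supported in $[0,1/2]$. Define
$$Sv(x)=\frac1N\sum_i\frac{\eta(\|x-x_i\|/\epsilon)}{m(x_i)}v_i,\qquad m(y)=\int\eta(\|x-y\|/\epsilon)\,d\mu(x).$$

**Lemma 1.** *On an event $\Omega$ of probability at least $1-N^{-10}$:*

*(a) Every ball of radius $\epsilon/2$ or $\epsilon$ centered on $\mathcal M$ contains between $cN\epsilon^d$ and $CN\epsilon^d$ nodes.*

*(b) $\max_i|(Lu)_i-\mathcal Lu(x_i)|\le C\epsilon\|u\|_{C^3}$ for all $u\in C^3(\mathcal M)$.*

*(c) $|S1-1|\le C\epsilon$ and $|\nabla S1|\le C$.*

*Proof.* Part (a) follows from Chernoff's inequality on a net.

For (b), extend $u$ to the ambient space and expand to second order at $x_i$. The remainder contributes $O(\epsilon\|u\|_{C^3})$. By Bernstein's inequality, the weighted first and second moments of $x_j-x_i$, over $j\sim i$, deviate from their conditional means by at most $C(\log N/(N\epsilon^{d+2}))^{1/2}\le C\epsilon$. Finally, $\mathcal L_\epsilon u=\mathcal Lu+O(\epsilon\|u\|_{C^3})$.

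For (c), the coordinates $Y_x$ give $m\asymp\epsilon^d$ and $|\nabla m|\le C\epsilon^d$. Hence $m(y)/m(x)=1+O(\epsilon)$ on the support of the kernel, and $\mathbb ES1$ satisfies both bounds. Bernstein's inequality on a polynomially fine net bounds the deviations of $S1$ and $\nabla S1$ by $C\epsilon^2$ and $C\epsilon$. ∎

The semigroup $e^{-tL}$ contracts the maximum norm. For smooth $u$, Duhamel's formula and (b), applied to $u$ and $\mathcal Lu$, therefore show that $e_t=e^{-tL}u-e^{-t\mathcal L}u$ satisfies
$$\|e_t\|_\infty+\|Le_t\|_\infty\le C\epsilon,\qquad\mathcal E(e_t)\le C\epsilon^2\tag{5}$$
on $\Omega$, uniformly for bounded $t$.

All rescaled outputs below are bounded by $C\sqrt N$ on every sample. Thus $\Omega^c$ contributes negligibly to the moments we use, and we work on $\Omega$. Write $\|v\|_*=(\mathbb E[\mathbf 1_\Omega\|v\|_N^2])^{1/2}$, and similarly for scalars.

**Lemma 2.** *For fixed $\tau>0$, let $H_\tau v=\sum_le^{-\tau\nu_l}\langle v,\phi_l\rangle_N\phi_l$. On $\Omega$,*
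$$\|e^{-\tau L}v-H_\tau v\|_N\le C\epsilon^{1/2}\|v\|_N\qquad\text{for all }v\in\mathbb R^N.$$

*Proof.* Let $\bar v(x)$ and $s(x)^2$ be the mean and variance of $v$ over the nodes within $\epsilon/2$ of $x$. These nodes are pairwise adjacent, so (a) gives
$$\|s\|^2\le C\epsilon^2\mathcal E(v),\qquad\|v\|_N^2\asymp\|\bar v\|^2+\|s\|^2.$$
Also $Sv=\bar v\,S1+O(s)$ and $\nabla Sv=\bar v\,\nabla S1+O(s/\epsilon)$. Hence
$$\|v\|_N^2\le C\|Sv\|^2+C\epsilon^2\mathcal E(v),\qquad\|\nabla Sv\|^2\le C\mathcal E(v)+C\|v\|_N^2.\tag{6}$$
The normalization of $S$ gives
$$|\langle Sv,u\rangle-\langle v,u\rangle_N|\le C\epsilon\|u\|_{C^1}\|v\|_N.\tag{7}$$

Put $\Lambda=\log^2(1/\epsilon)$, and let $\Pi$ be the orthogonal projection onto the span of the sampled $\phi_l$ with $\nu_l\le\Lambda$. By (7) with $v=1$ and by (c), their Gram matrix is $I+O(\epsilon\Lambda^C)$. By (b), their symmetric orthonormalization satisfies
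$$\|\tilde\phi_l-\phi_l\|_N+\|L\tilde\phi_l-\nu_l\tilde\phi_l\|_N\le C\epsilon\Lambda^C.$$
Consequently $L$ is within $C\epsilon^{1/2}$ in operator norm of
$$L'=\sum_{\nu_l\le\Lambda}\nu_l\,\tilde\phi_l\otimes\tilde\phi_l+(I-\Pi)L(I-\Pi).$$
Both operators are nonnegative, so $\|e^{-\tau L}-e^{-\tau L'}\|\le C\epsilon^{1/2}$.

If $\Pi v=0$, split $Sv$ at frequency $\Lambda$. By (7),
$$\|Sv\|^2\le C\epsilon\|v\|_N^2+C\Lambda^{-1}\|\nabla Sv\|^2.$$
With (6), this gives $\mathcal E(v)\ge c\Lambda\|v\|_N^2$. The second block of $e^{-\tau L'}$ thus has norm at most $e^{-c\tau\Lambda}\le\epsilon$. The terms of $H_\tau$ with $\nu_l>\Lambda$ also have total norm at most $\epsilon$. The remaining terms agree with the first block up to $C\epsilon^{1/2}$. ∎

Let $L^{(i)}$ be obtained from $L$ by omitting $i$ from the neighbor sum of every other node, while keeping row $i$. Its semigroup also contracts the maximum norm. The entries of $e^{-tL^{(i)}}f$ other than the $i$th do not depend on $x_i$.

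**Lemma 3 (Influence of one node).** *Let $h$ be a fixed finite combination of functions $e^{-t\lambda}$, $t\ge0$. Set*
$$\delta^{(i)}=h(L)f-h(L^{(i)})f,\qquad I_h(v)_i=N\langle v,\delta^{(i)}\rangle_N.$$
*On $\Omega$, for all $i$, all $v\in\mathbb R^N$ and each smooth $r$,*
$$\|\delta^{(i)}\|_\infty\le C\epsilon^3,\qquad\|\delta^{(i)}\|_N^2\le\frac C{N^2\epsilon^{d+2}},$$
$$\|I_h(v)\|_N\le C\|v\|_N,\qquad\|I_h(r)-\Psi_h(r)\|_N\le C_r\epsilon.$$

*Proof.* By linearity, take $h=e^{-t\lambda}$. Write $u(s)=e^{-sL}f$ and $u^{(i)}(s)=e^{-sL^{(i)}}f$. We have
$$((L-L^{(i)})u)_j=w\mathbf 1_{j\sim i}(u_j-u_i).$$
By (5), $u(s)$ changes by at most $C\epsilon$ along an edge. Duhamel's formula with the semigroup of $L^{(i)}$ gives $\|u-u^{(i)}\|_\infty\le Cw\epsilon\le C\epsilon^3$. The other form of Duhamel's formula is
$$\delta^{(i)}=-\int_0^te^{-(t-s)L}(L-L^{(i)})u^{(i)}(s)\,ds.$$
Here the forcing has at most $CN\epsilon^d$ nonzero entries, each $O(w\epsilon)$. This proves the second bound.

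With $v(s)=e^{-sL}v$, the same formula gives
$$I_h(v)_i=-\int_0^tw\sum_{j\sim i}v_j(t-s)\big(u_j^{(i)}(s)-u_i^{(i)}(s)\big)\,ds.$$
The weighted adjacency matrix has norm at most $C\epsilon^{-2}$. Replacing $u^{(i)}$ by $u$ therefore changes this vector by at most $C\epsilon\|v\|_N$ in norm. The integrand then becomes $\Gamma(u,v)-v\,Lu$, where
$$\Gamma(u,v)_i=w\sum_{j\sim i}(u_j-u_i)(v_j-v_i)=\big(uLv+vLu-L(uv)\big)_i.$$
For any $u$ with edge increments $O(\epsilon)$, Cauchy–Schwarz gives
$$\|\Gamma(u,v)\|_N\le C\mathcal E(v)^{1/2}.\tag{8}$$
Since $\mathcal E(v(t-s))\le\|v\|_N^2/(t-s)$ and $\|Lu(s)\|_\infty\le C$, integration proves the third bound.

When $v=r$, (5) and (8) let us replace both graph evolutions by their manifold versions $\bar u$ and $\bar v$, with error $O(\epsilon)$. By Lemma 1(b), the integrand is then $\rho\nabla\bar u\cdot\nabla\bar v-\bar v\mathcal L\bar u+O(\epsilon)$. Substituting $\bar u(s)=\sum_je^{-s\lambda_j}f_j$ and using
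$$h[\nu,\lambda]=-\int_0^te^{-(t-s)\nu-s\lambda}\,ds$$
gives (3). ∎

**Lemma 4.** *The map $\Psi_\chi$ has infinite rank on the bandlimited functions.*

*Proof.* Write $\chi(\nu)=b(\nu)\prod_j(\nu-\lambda_j)$, where $b$ has no real zeros. Then $\Psi_\chi=T\,b(\mathcal L)$ with $T=\sum_jD_jq_j(\mathcal L)$. The leading part of the differential operator $T$ is $\rho\nabla f\cdot\nabla\mathcal L^{J-1}$, which is nonzero because $f$ is nonconstant. Testing on functions with disjoint supports shows that $T$ has infinite rank on $C^\infty$. Bandlimited functions are dense in $C^\infty$, and $b(\mathcal L)$ is a bijection on them. ∎

**Lemma 5.** *Let $b_1,\dots,b_K$ be the outputs of a deterministic basis of the $K$-tap filters, possibly depending on $N$, with $\mathbb E\|b_k\|_N^2\le C$. Suppose the Gram matrix of $(g,b_1,\dots,b_K)$ converges in law to that of $(g,\bar b_1,\dots,\bar b_K)$, where the $\bar b_k$ are almost surely linearly independent. Then*
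$$P_E^*\Rightarrow\operatorname{dist}(g,\operatorname{span}\{\bar b_k\}),\qquad P_S^*\to\min_\theta\mathbb E\Big\|\sum_k\theta_k\bar b_k-g\Big\|.$$

*Proof.* The first limit follows from continuity of the Schur complement. By uniform integrability, the convex functions $\theta\mapsto\mathbb E\|\sum\theta_kb_k-g\|_N$ converge pointwise, hence locally uniformly. Their limit is coercive, so their infima converge. ∎

### B. Proof of Proposition 1

Put $\xi_j=(L-\lambda_j)f_j$. Conditional on $x_i$, its $i$th entry has mean $O(\epsilon^2)$ and variance $O((N\epsilon^{d+2})^{-1})$. Thus $\|\xi_j\|_*=o(\epsilon)$.

The quantity $\langle\phi_l,Lf_j\rangle_N$ is a U-statistic with kernel bounded by $\operatorname{poly}(l)\epsilon^{-d}\mathbf 1_{\|x-y\|\le\epsilon}$. Its variance is at most $\operatorname{poly}(l)(N^{-1}+N^{-2}\epsilon^{-d})$. Since $N^{-1/2}=o(\epsilon^2)$, (1) yields
$$\big\|\epsilon^{-2}\langle\phi_l,\xi_j\rangle_N-\langle\phi_l,\mathcal Bf_j\rangle\big\|_*\le o(1)\operatorname{poly}(l).$$

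For $0\le t\le1$, let $\chi_t(\lambda)=e^{(1-t)\lambda}\chi(\lambda)$ and $v_t=\epsilon^{-2}\chi_t(L)f$. Because $\chi_t(\lambda_j)=0$,
$$v_t=\epsilon^{-2}\sum_j\chi_t[L,\lambda_j]\xi_j.$$
The divided differences are Lipschitz on $[0,\infty)$. By the spectral theorem and Lemma 1(b),
$$\|(\chi_t[L,\lambda_j]-\chi_t[\nu_l,\lambda_j])\phi_l\|_N\le\epsilon\operatorname{poly}(l).$$
Combining these estimates gives
$$\Big\|\langle\phi_l,v_t\rangle_N-\sum_j\chi_t[\nu_l,\lambda_j]\langle\phi_l,\mathcal Bf_j\rangle\Big\|_*\le o(1)\operatorname{poly}(l).\tag{9}$$

Take $\tau=1/5$. By (9), $\|H_\tau v_t\|_*\le C$. Since $v_{t+\tau}=e^{-\tau L}v_t$, Lemma 2 gives
$$\|v_{t+\tau}\|_*\le C+C\epsilon^{1/2}\|v_t\|_*.\tag{10}$$
Starting from $\|v_0\|_*\le C\epsilon^{-2}$, four steps give $\|v_{4/5}\|_*\le C$. Hence $\|v_1-H_\tau v_{4/5}\|_*\to0$. Summing (9) against $e^{-\tau\nu_l}\|\phi_l\|_\infty$ shows that $\|H_\tau v_{4/5}-\beta\|_*\to0$. ∎

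### C. Proof of Proposition 2

For $\nu_l\notin\{\lambda_j\}$,
$$\langle\phi_l,\beta\rangle=\chi(\nu_l)\sum_j\frac{\langle\phi_l,\mathcal Bf_j\rangle}{\nu_l-\lambda_j},\qquad\chi(\nu_l)\ne0.\tag{11}$$
Thus $\beta$ is bandlimited exactly when $u=\sum_jq_j(\mathcal L)\mathcal Bf_j$ is.

First suppose $\mathcal M$ has two open affine pieces on which $\rho$ takes different constant values $\rho_1$ and $\rho_2$. By (2), on piece $i$,
$$u=-\frac{f^*}{2(d+4)\rho_i},\qquad f^*=\sum_jq_j(\lambda_j)\lambda_j^2f_j\ne0.$$
A bandlimited function that vanishes on an open set vanishes everywhere. Indeed, polynomials in $\mathcal L$ isolate its eigencomponents, and each has the unique continuation property. If $u$ were bandlimited, both identities would hold globally, which is impossible. So every nonconstant bandlimited input leaks on such a pair.

We propagate this example along an analytic path, a device used for spectral simplicity in [11]. Near two points, write $\mathcal M$ as a graph over its tangent plane. Multiply each height function by $1-t\psi$, where $\psi$ is a cutoff with small support, equal to one near the point. This gives embeddings $\mathcal M_t$, and $\mathcal M_1$ has two affine pieces. Choose $\mu_1$ with different constant densities on these pieces, and set $\mu_t=(1-t)\mu+t\mu_1$ on the underlying manifold.

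After conjugation by $(d\mu_t/d\mu)^{1/2}$, the operators $\mathcal L_t$ form a self-adjoint analytic family with fixed domain and compact resolvent. By [12, Theorem VII.3.9], they have a complete orthonormal system of analytic eigenpairs $(\nu_l(t),\phi_l(t))$, with $\phi_0=1$. Elliptic regularity makes $\langle\phi_l,\mathcal B_t\phi_i\rangle$ analytic as well.

Fix finite index sets $I\not\ni0$ and $F\supset I\cup\{0\}$. Consider the matrix
$$\frac{\langle\phi_l,\mathcal B_t\phi_i\rangle}{\nu_l(t)-\nu_i(t)},\qquad i\in I,\quad l\notin F,$$
omitting the finitely many rows with a zero denominator at $t=1$. By the first part and (11), its columns are independent at $t=1$. Some maximal minor is therefore defined and nonzero for all but finitely many $t\in[0,1]$. Exclude these values for each of the countably many pairs $(I,F)$. For every remaining $t$ and every nonconstant bandlimited input, (11) is nonzero for infinitely many $l$. ∎

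### D. Proofs of Proposition 3 and Theorem 1

*Choice of basis.* Put $b_0=g$ and $b_k=e^{-kL}f$ for $1\le k\le\min(J,K)$. For $J<k\le K$, put
$$h^k(\lambda)=e^{-(k-J-1)\lambda}\chi(\lambda),\qquad b_k=\epsilon^{-2}h^k(L)f.$$
Set $h^k=0$ for $k\le J$. By (5) and Proposition 1, $\|b_k-\bar b_k\|_*\to0$, where the limits are $g$, $e^{-k\mathcal L}f$ and $e^{-(k-J-1)\mathcal L}\beta$, respectively. The functions $\bar b_1,\dots,\bar b_K$ are linearly independent.

Lemma 5 gives the limits of the optimal risks. In this basis the least-squares coefficients converge in probability and $R_S$ is uniformly Lipschitz. The trained filter therefore has the same limiting statistical risk.

*Fluctuations of the Gram matrix.* Let $G_{km}=\langle b_k,b_m\rangle_N$. Define $b_k^{(i)}$ using $L^{(i)}$, and put $\delta_k^{(i)}=b_k-b_k^{(i)}$. The variable
$$G_{km}^{(i)}=\frac1N\sum_{j\ne i}(b_k^{(i)})_j(b_m^{(i)})_j$$
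does not depend on $x_i$, and
$$N(G_{km}-G_{km}^{(i)})=N\langle b_m,\delta_k^{(i)}\rangle_N+N\langle b_k,\delta_m^{(i)}\rangle_N-N\langle\delta_k^{(i)},\delta_m^{(i)}\rangle_N+(b_k^{(i)})_i(b_m^{(i)})_i.$$
We regard each term as a vector indexed by $i$. We use the Efron–Stein inequality in the form $\operatorname{Var}X\le\sum_i\mathbb E(X-X^{(i)})^2$, valid whenever $X^{(i)}$ is a function of the points other than $x_i$.

If $K\le J$, Lemma 3 bounds all four vectors in $\|\cdot\|_N$. Hence $\operatorname{Var}G_{km}\le C/N$.

If $K>J$, multiply the identity by $\epsilon^2$.

- By Lemma 3 and $\|b_k-\bar b_k\|_*\to0$, the sum of the first two vectors converges in $\|\cdot\|_*$ to the samples of $\psi_{km}=\Psi_{h^k}(\bar b_m)+\Psi_{h^m}(\bar b_k)$.
- The third is bounded by $C/(N\epsilon^{d+4})\le C/\log N$.
- By (5), $\|b_k\|_\infty\le C/\epsilon$, while $\|\delta_k^{(i)}\|_\infty\le C\epsilon$. The fourth therefore has norm at most $C\epsilon(1+\|b_m\|_N)$.

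Efron–Stein now gives
$$\operatorname{Var}\Big(\epsilon^2G_{km}-\frac1N\sum_i\psi_{km}(x_i)\Big)=o(1/N).$$
Thus $\epsilon^2\sqrt N(G-\mathbb EG)\Rightarrow(\mathbb G(\psi_{km}))_{k,m}$.

*Passage to the gap.* Let $s_N=N^{-1/2}$ if $K\le J$, and $s_N=\epsilon^{-2}N^{-1/2}$ otherwise. In both cases $s_N\to0$. Since $g$ lies outside the span of $\bar b_1,\dots,\bar b_K$, the matrix $\mathbb EG$ has a positive definite limit. Therefore $Q_\theta=\|\sum\theta_kb_k-g\|_N^2$ satisfies
$$\operatorname{Var}Q_\theta\le Cs_N^2(\mathbb EQ_\theta)^2\qquad\text{for all }\theta\in\mathbb R^K.$$
Jensen's inequality and $\sqrt x\ge1+\frac12(x-1)-\frac12(x-1)^2$ give $\mathbb E\sqrt{Q_\theta}=(1+O(s_N^2))\sqrt{\mathbb EQ_\theta}$, uniformly in $\theta$.

Let $\mathcal S(G)$ be the square root of the Schur complement of the block indexed by $1,\dots,K$. We have shown that
$$P_E^*=\mathcal S(G),\qquad P_S^*=\mathcal S(\mathbb EG)+O(s_N^2).$$
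Since $\mathcal S$ is smooth near $\lim\mathbb EG$, Proposition 3 follows.

For $K>J$, the derivative of $\mathcal S$ at $\lim\mathbb EG$ in direction $E$ is $z^\top Ez/(2\|r\|)$, where $z_0=1$ and $\sum_kz_k\bar b_k=r$. Moreover $\sum_kz_kh^k=-h_g$, so
$$\sum_{k,m}z_kz_m\psi_{km}=-2\Psi_{h_g}(r).$$
The delta method gives $GA/s_N\Rightarrow\mathbb G(\Psi_{h_g}(r))/\|r\|$.

*Nondegeneracy.* Both $h_g$ and $r$ are linear in $g$, so $g\mapsto\operatorname{Var}_\mu\Psi_{h_g}(r)$ is a continuous quartic polynomial on $C^\infty$. By Lemma 4, some smooth $r\perp W(\beta)$ has nonconstant $\Psi_\chi(r)$. The polynomial is positive at $g=\beta+r$, and hence on an open dense set. On that set $r\ne0$ and $p\ne0$, which also gives the strict inequality between the distances. ∎

### E. Proof of Theorem 2

*Removing the bias.* For deterministic $h$, the symmetric bilinear form $(u,v)\mapsto\mathbb E\langle u,h(L)v\rangle_N$ is invariant under $O(d+1)$. The eigenspaces of $\mathcal L$ are pairwise inequivalent irreducible representations. The form therefore vanishes between different eigenspaces and is a multiple of the inner product on each one.

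Fix $j$, and define
$$a_j=\frac{\mathbb E\langle f_j,e^{-2L}f_j\rangle_N}{\mathbb E\langle f_j,e^{-L}f_j\rangle_N},\qquad v_t=v_t^j=\sqrt N\,e^{-tL}(e^{-L}-a_j)f_j.$$
By (5), $a_j=e^{-\lambda_j}+O(\epsilon)$. By invariance, $\mathbb E\langle\phi_l,v_t\rangle_N=0$ whenever $\nu_l\ne\lambda_j$. The choice of $a_j$ makes this true for every $l$ when $t=1$.

*Fourier coefficients.* Apply the leave-one-out argument to $N^{-1/2}\langle\phi_l,v_t\rangle_N$, using Lemma 3 with input $f_j$. Its increment, multiplied by $N$, is
$$I_h(\phi_l)_i+O(\epsilon)|\phi_l(x_i)|,\qquad h(\lambda)=e^{-t\lambda}(e^{-\lambda}-a_j).$$
The last term is small because $\|h(L^{(i)})f_j\|_\infty\le C\epsilon$. Efron–Stein gives
$$\operatorname{Var}\langle\phi_l,v_t\rangle_N\le\operatorname{poly}(l).$$
Subtracting the linear statistic as in Appendix D gives, jointly over finitely many $j$ and $l$,
$$\langle\phi_l,v_1^j\rangle_N\Rightarrow\kappa_j[\nu_l,\lambda_j]\,\mathbb G(D_j\phi_l),\qquad\kappa_j(\lambda)=e^{-\lambda}(e^{-\lambda}-e^{-\lambda_j}).$$

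*Tightness.* For each fixed $l$, (5) gives
$$\langle\phi_l,v_1\rangle_N=e^{-(1-t)\nu_l}\langle\phi_l,v_t\rangle_N+O(\epsilon\|v_t\|_N).$$
For the finitely many $l$ with $\nu_l=\lambda_j$, it follows that $\|\langle\phi_l,v_t\rangle_N\|_*\le C+C\epsilon\|v_t\|_*$. All other coefficients are centered, so the variance bound controls them. Lemma 2 therefore gives (10) again, for any fixed $\tau=1/n$.

Choose $n>1+1/\gamma$. Since $\|v_0\|_*\le C\sqrt N$ and $\epsilon\le N^{-\gamma}$, after $n-1$ steps we obtain $\|v_{1-\tau}\|_*\le C$. Thus $\|v_1-H_\tau v_{1-\tau}\|_*\to0$.

The $l$th term of $H_\tau v_{1-\tau}$ has $\|\cdot\|_*$-norm at most $e^{-\tau\nu_l}\operatorname{poly}(l)$. For fixed $l$, it differs from $\langle\phi_l,v_1\rangle_N\phi_l$ by $o(1)$. Hence $\|v_1\|_*\le C$ and
$$\lim_{m\to\infty}\limsup_{N\to\infty}\Big\|v_1-\sum_{l\le m}\langle\phi_l,v_1\rangle_N\phi_l\Big\|_*=0.\tag{12}$$

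*The limit.* Use the basis outputs $e^{-kL}f$, $1\le k\le J$, and $e^{-kL}u_N$, $0\le k<K-J$, where
$$u_N=\sqrt N\,e^{-L}\prod_j(e^{-L}-a_j)f=\sum_j\prod_{i\ne j}(e^{-L}-a_i)\,v_1^j.$$
Since $\kappa_j(\lambda_j)=0$,
$$\kappa_j[\nu,\lambda_j]\prod_{i\ne j}(e^{-\nu}-e^{-\lambda_i})=\chi[\nu,\lambda_j].$$
Truncate each $v_1^j$ by (12), and apply (5) and the law of large numbers to the finite sums. It follows that the Gram matrix of $g$ and the basis outputs converges in law to that of $g$, the $e^{-k\mathcal L}f$ and the $e^{-k\mathcal L}\zeta$.

By Lemma 4, infinitely many coefficients in (4) have positive variance. So $\zeta$ is almost surely not bandlimited, and Lemma 5 applies. It gives $P_E^*\Rightarrow\operatorname{dist}(g,W(\zeta))$. Since $\zeta$ is centered, Jensen's inequality shows that the limiting statistical risk is minimized with all surplus coefficients equal to zero. Thus $P_S^*\to\operatorname{dist}(g,V)$.

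Finally, let $r$ be the component of $g$ orthogonal to $V$. If $\Psi_\chi(r)$ is nonconstant, then $\langle r,\zeta\rangle=\mathbb G(\Psi_\chi(r))\ne0$ almost surely, so $Z_K>0$. By Lemma 4, the remaining targets form a closed subspace of infinite codimension. ∎

### F. Proof of Corollary 1

For $k\ge2$, the identity $D_1v=f\mathcal Lv-\mathcal L(fv)$ gives
$$\Psi_\chi(x^{(k)})=\chi'(\lambda_1)(\lambda_1-\mathcal L)(x^{(1)}x^{(k)}).$$
The product $x^{(1)}x^{(k)}$ is a spherical harmonic of degree two, so the right side is a nonzero multiple of it, with the same factor for every $k$. Hence the coefficients of $\zeta$ along $x^{(2)},\dots,x^{(d+1)}$ are independent, identically distributed, nondegenerate Gaussians. In particular, $Z_K>0$ almost surely.

Polynomials in $e^{-\mathcal L}$ approximate each eigenprojection. The closure of $\bigcup_KW(\zeta)$ is therefore spanned by $f$ and the eigencomponents of $\zeta$. Only the degree-one component affects the distance to $g$, and its part orthogonal to $f$ has a uniform direction in $\mathbb R^d$. This gives the stated limit.

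Reflection of the last coordinate preserves the law of the sample, the graph and the input, and it negates $g$. For any fixed GNN with output $\Phi$,
$$R_S=\tfrac12\,\mathbb E\big[\|\Phi-g\|_N+\|\Phi+g\|_N\big]\ge\mathbb E\|g\|_N,$$
with equality for the zero filter. Enlarging the class thus leaves $P_S^*$ unchanged and can only decrease $P_E^*$. ∎
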